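# On Stalling and Slow Convergence of Mehrotra-Type Predictor-Corrector Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the feasible version of Mehrotra's predictor-corrector algorithm that takes the longest step in a large neighborhood of the central path. Salahi, Peng and Terlaky observed tiny steps of this algorithm on a numerical example and introduced a safeguard against them. We show that the difficulty is not exceptional. Suppose that the optimal tableau is Gaussian, with both dimensions proportional to $n$, and that the algorithm starts on the central path at any $\mu\le(\log n)^{-4}$. With probability tending to $1/2$, it makes one step and never moves again. With probability tending to $1/2$, it converges quadratically. In the first case the safeguarded algorithms call the safeguard at every second iteration.

We also prove that the $\mathcal O(n^2\log\frac{(x^0)^Ts^0}{\epsilon})$ and $\mathcal O(n\log\frac{(x^0)^Ts^0}{\epsilon})$ bounds for the two safeguarded algorithms with Mehrotra's centering rule are tight. For each algorithm and each $n\ge7$, a single nondegenerate problem with three equations, real data and a central starting point attains the bound for all sufficiently small $\epsilon$. The worst asymptotic rate on nondegenerate problems is exactly one minus the step size threshold of the safeguard.

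**Keywords:** Linear Optimization, Interior-Point Methods, Mehrotra-Type Algorithm, Lower Bounds, Probabilistic Analysis.

**AMS Subject Classification:** 90C05, 90C51

## 1 Introduction

Mehrotra's predictor-corrector technique [8] underlies most implementations of Interior Point Methods (IPMs). Its provably polynomial variants contain additional safeguards. It is natural to ask how often a safeguard is needed, and whether the resulting bounds reflect the behavior of the algorithms. We address both questions for the safeguard of Salahi, Peng and Terlaky [10].

Consider the *Linear Optimization* (LO) problem and its dual,

$$(P)\quad\min\{c^Tx: Ax=b,\ x\ge0\},\qquad (D)\quad\max\{b^Ty: A^Ty+s=c,\ s\ge0\},$$

where $A\in R^{m\times n}$ has rank $m$. For a feasible point put $\mu=x^Ts/n$. The feasible point with $xs=\mu e$ is the $\mu$-*center*, and these points form the central path. For $\gamma\in(0,1)$ the large neighborhood is

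$$\mathcal N_\infty^-(\gamma)=\{(x,y,s)\text{ feasible}:\ (x,s)>0,\ xs\ge\gamma\mu e\}.$$

An iteration first solves

$$A\Delta x^{\rm a}=0,\qquad A^T\Delta y^{\rm a}+\Delta s^{\rm a}=0,\qquad s\Delta x^{\rm a}+x\Delta s^{\rm a}=-xs,\tag{1}$$

and finds the largest feasible step size $\alpha_{\rm a}$ along this direction. It then chooses a centering parameter $\sigma$ and solves

$$A\Delta x=0,\qquad A^T\Delta y+\Delta s=0,\qquad s\Delta x+x\Delta s=\sigma\mu e-xs-\Delta x^{\rm a}\Delta s^{\rm a}.\tag{2}$$

The iterate moves along (2) by the largest $\alpha_{\rm c}\in[0,1]$ for which the new point belongs to $\mathcal N_\infty^-(\gamma)$. We call the method with Mehrotra's choice

$$\sigma=(1-\alpha_{\rm a})^3\tag{3}$$

*Algorithm M*.

Algorithms 1 and 2 of [10] have parameters $0<\gamma\le\beta<1/3$. When $\alpha_{\rm a}\ge0.1$, they try the step of Algorithm M and accept it if $\alpha_{\rm c}\ge\tau$. If this test fails, they call the *safeguard*, which recomputes the step with $\bar\sigma=\beta/(1-\beta)$. Their respective thresholds are

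$$\tau=\frac{3\gamma^2}{2n^2}\qquad\text{and}\qquad\tau=\frac{39\sqrt2\,\gamma(1-\gamma)}{40n}.\tag{4}$$

The two algorithms also have a branch for $\alpha_{\rm a}<0.1$, which our examples never enter. By Theorems 3.5 and 4.5 of [10], they reach $x^Ts\le\epsilon$ within $\mathcal O(n^2\log\frac{(x^0)^Ts^0}{\epsilon})$ and $\mathcal O(n\log\frac{(x^0)^Ts^0}{\epsilon})$ iterations. Superlinear convergence is proved in [10] only after (3) is replaced by another rule.

Several weaknesses of Mehrotra-type directions are known. The numerical example in [10] exhibits very small steps from a selected noncentral point. Salahi and Terlaky [11] gave a condition on $\alpha_{\rm a}$ whose violation may cause a very small or zero corrector step. Cartis [5] proved nonconvergence of a related primal-dual corrector method on particular examples. Colombo and Gondzio [6] proposed remedies based on multiple centrality correctors. Concerning lower bounds, Todd and Ye [14] showed that a class of long-step methods may need $\Omega(n^{1/3})$ iterations to reduce the gap by a constant factor. Mut and Terlaky [9] obtained an exponent arbitrarily close to $1/2$ for a variant of the Mizuno–Todd–Ye algorithm.

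Our first result concerns the frequency of failure. Take a problem whose optimal tableau has independent $N(0,1/n)$ entries and both dimensions proportional to $n$, and start at a $\mu$-center with $\mu\le(\log n)^{-4}$. Then Algorithm M stalls at a nonoptimal point with probability $1/2-o(1)$. On the same event, Algorithms 1 and 2 with rule (3) are not Q-superlinearly convergent. Thus the safeguard and the change of centering rule in [10] each address a failure that affects half of these problems.

Our second result is that both complexity theorems of [10] are tight, simultaneously in $n$ and $\epsilon$. We construct runs from the central path in which all steps after the first lie in a prescribed subinterval of $(0,1)$. If the interval lies just above $\tau$, the safeguard is never called and the algorithm progresses at the slowest rate it accepts.

Section 2 derives a local expansion that explains both phenomena. Section 3 treats random problems, Section 4 proves the worst-case bounds, and Section 5 contains some remarks. Two probabilistic lemmas are proved in the Appendix.

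**Conventions:** Products, quotients and powers of vectors are componentwise, $e$ is the all-one vector, and $\|\cdot\|$ is the 2-norm. Logarithms are natural and arithmetic is exact. A problem is *nondegenerate* if it has an optimal basis that is both primal and dual nondegenerate. A superscript $+$ refers to the next iterate. For a step size $\alpha$ we write $\delta=1-\alpha$.

## 2 Motivation

The algorithms are invariant under row operations, under adding a combination of the rows of $A$ to $c$, and under positive scaling of the variables. These operations bring every nondegenerate problem to the form

$$P(M):\qquad\min\{e^Tx_N:\ x_B-Mx_N=e,\ x\ge0\},$$

where $M\in R^{m\times(n-m)}$ is the normalized optimal tableau. Dual feasibility reads $s_N=e-M^Ts_B$. Put

$$z=(s_B,x_N),\qquad K=\begin{pmatrix}0&M\\-M^T&0\end{pmatrix},\qquad p=(x_B,s_N)=e+Kz.$$

The vector $z$ determines the iterate, and the optimum is $z=0$. We have $xs=zp$ and, by skew-symmetry, $\mu=e^Tz/n$. Define the quadratic and cubic maps

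$$w(z)=z\,(Kz),\qquad g(z)=z\,\big((Kz)^2+Kw(z)\big).$$

Skew-symmetry also gives $e^Tw(z)=e^Tg(z)=0$.

Write the $z$-parts of the directions (1) and (2) as $d^{\rm a}=\xi-z$ and $d=\chi-z$. A step of size $\alpha$ gives

$$z(\alpha)=\delta z+\alpha\chi,\qquad\mu(\alpha)=(\delta+\alpha\sigma)\mu.\tag{5}$$

Let $F(\alpha)=z(\alpha)p(\alpha)-\gamma\mu(\alpha)e$ be the slack in the neighborhood constraints. By (2),

$$F(\alpha)=\delta F(0)+\alpha(\delta U+\alpha V),\tag{6}$$

where

$$U=(1-\gamma)\sigma\mu e-w(d^{\rm a}),\qquad V=U+w(d).$$

To control the dependence on $n$, we allow some freedom in the choice of norm. A norm $\|\cdot\|_*$ is *admissible with constant $L$* if $\|e\|_*=1$ and

$$\|f\|_\infty\le\|f\|_*,\qquad\|ff'\|_*\le\|f\|_*\|f'\|_*,\qquad\|Kf\|_*\le L\|f\|_*$$

for all $f,f'\in R^n$. For example, the infinity norm is admissible with $L=\|K\|_\infty$. In Sections 2–4, vector error terms are measured in the chosen admissible norm.

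The third-order accuracy in the next lemma reflects the interpretation of Mehrotra's method as a composite Newton method, due to Tapia et al. [13]. We need the leading terms explicitly.

**Lemma 2.1** *Let $z>0$, $r=\|z\|_*$ and $\rho=Lr$. If $\rho$ is below a suitable absolute constant, then the following hold with absolute implied constants.*

*(i) We have $\alpha_{\rm a}=1/(1-\min_iu_i)$, where $u=-Kd^{\rm a}/p=Kz+\mathcal O(\rho^2)$. In particular, $1-\alpha_{\rm a}=\mathcal O(\rho)$.*

*(ii) If $\sigma$ is given by (3), then*

$$\xi=w(z)-g(z)+\mathcal O(r\rho^3),\qquad\chi=g(z)+\mathcal O(r\rho^3),$$

$$U=-w(z)+\mathcal O(r\rho^2),\qquad V=g(z)+\mathcal O(r\rho^3).$$

*(iii) For every $\sigma\in[0,1]$ we have $\chi=\sigma\mu e+\mathcal O(r\rho)$, and both $U$ and $V$ equal $(1-\gamma)\sigma\mu e+\mathcal O(r\rho)$. Moreover, $p(\alpha)>0$ for $\alpha\in[0,1]$.*

**Proof:** Define the linear operator $Hf=(Kz)f+z\,(Kf)$. Its norm is at most $2\rho$. Also $Hw(z)=g(z)$, $\|w(z)\|_*\le r\rho$ and $\mu\le r$. Systems (1) and (2) become

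$$(I+H)\xi=w(z),\qquad(I+H)\chi=w(z)-w(d^{\rm a})+\sigma\mu e.\tag{7}$$

The Neumann series gives the expansion of $\xi$. From the identity

$$w(f-z)=w(z)-Hf+w(f)\tag{8}$$

we obtain $w(d^{\rm a})=w(z)-g(z)+\mathcal O(r\rho^3)$.

Since $1/p=e+\mathcal O(\rho)$, we have $u=Kz+\mathcal O(\rho^2)$. By (1),

$$z+\alpha d^{\rm a}=z\,(e-\alpha(e-u)),\qquad p+\alpha Kd^{\rm a}=p\,(e-\alpha u).$$

The components of $w(d^{\rm a})=zp(e-u)u$ sum to zero, so $\min_iu_i\le0$. This proves (i).

Under (3) we thus have $\sigma\mu=\mathcal O(r\rho^3)$, and (7) gives the expansion of $\chi$. By (8), $w(d)=w(z)+\mathcal O(r\rho^3)$, which proves (ii). For general $\sigma$, (7) and (8) give $\chi=\sigma\mu e+\mathcal O(r\rho)$ and $w(d)=\mathcal O(r\rho)$. Finally, $p(\alpha)=e+\mathcal O(\rho)$. □

Consequently, when $\mu(\alpha)>0$, the step $\alpha$ stays in the neighborhood if and only if $F(\alpha)\ge0$.

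Suppose now that $F_j(0)=0$ and $V_j<0$. If $U_j<0$, then (6) excludes every positive step. If $U_j>0$, then constraint $j$ permits exactly the steps up to $U_j/(U_j+|V_j|)$. Ordinarily $U_j$ has order $\mu^2$ and $V_j$ has order $\mu^3$. The sign of $(Kz)_j$ then decides between stalling and quadratic convergence. Intermediate step sizes appear when $U_j$ and $V_j$ have the same order, and we arrange this in Section 4.

## 3 Stalling on Random Problems

We first locate the point reached by one step from the vicinity of the central path. Put $G=g(e)$. If $G\ne0$, then $e^TG=0$ allows us to define

$$\Gamma=-\min_iG_i>0,\qquad\lambda=\frac{1-\gamma}{\Gamma},\qquad v=e+\lambda G,\qquad R=\frac{L^2}{\Gamma}.\tag{9}$$

Note that $\min_iv_i=\gamma$ and $\|\lambda G\|_*\le2R$. Since $G\ge K^2e$, we also have $R\ge1$.

**Lemma 3.1** *Let $G\ne0$, $\|z/\mu-e\|_*\le\eta$ and $0<L\mu\le\eta$. If $R\eta$ is sufficiently small in terms of $\gamma$, then the step of Algorithm M makes some neighborhood constraint tight, and*

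$$1-\alpha_{\rm c}=\frac{\mu^2}{\lambda}(1+\mathcal O(R\eta)),\qquad\mu^+=\frac{\mu^3}{\lambda}(1+\mathcal O(R\eta)),\qquad\frac{z^+}{\mu^+}=v+\mathcal O(R^2\eta).$$

*The implied constants depend only on $\gamma$. If $L\mu\le1/8$, then the $\mu$-center satisfies $\|z/\mu-e\|_*\le4L\mu$.*

**Proof:** By Lemma 2.1, uniformly for $\alpha\in[0,1]$,

$$F(0)+\alpha U=(1-\gamma)\mu\,(e+\mathcal O(\eta))>0.$$

Both $V$ and $\chi$ equal $\mu^3(G+\mathcal O(L^2\eta))$. Write (6) as

$$F(\alpha)=\delta(F(0)+\alpha U)+\alpha^2V.$$

If $V_i\ge0$, then $F_i\ge0$ on $[0,1]$. If $V_i<0$, then $F_i(0)>0>F_i(1)$, so the quadratic $F_i$ has exactly one root in $(0,1)$. The latter case occurs, and $\alpha_{\rm c}$ is the smallest such root. At $\alpha=\alpha_{\rm c}$,

$$\frac{\delta}{\alpha^2}=\max_i\frac{-V_i}{F_i(0)+\alpha U_i}=\frac{\mu^2}{\lambda}(1+\mathcal O(R\eta)).$$

As $\mu^2/\lambda=\mathcal O(\eta^2)$, the first estimate follows. Furthermore, $\sigma=\mathcal O(L^3\mu^3)=\mathcal O(R\eta\delta)$. Substitution in (5) gives the other two estimates.

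Finally, for $L\mu\le1/8$ the map $z\mapsto\mu e-w(z)$ is a contraction of the ball $\|z\|_*\le2\mu$. Its fixed point satisfies $\|z-\mu e\|_*\le4L\mu^2$. It is therefore positive, and it is the $\mu$-center. □

For the rest of this section, fix $\gamma\in(0,1)$ and $\kappa\in(0,1/2]$. Let $\kappa n\le m\le(1-\kappa)n$, and let $M$ have independent $N(0,1/n)$ entries. Put $\ell=\sqrt{\log n}$. Implied constants may depend on $\gamma$ and $\kappa$, and $n$ is assumed large.

**Lemma 3.2** *There is a constant $C$ such that the following hold with probability $1-o(1)$.*

- **(R1)** *There is an admissible norm with constant $L=C\ell$.*
- **(R2)** *We have $\ell/C\le\Gamma\le C\ell$, and there is an index $j$ with $G_i\ge G_j+\ell^{-2}$ for all $i\ne j$.*
- **(R3)** $|(Kv)_j|\ge\ell^{-2}$.
- **(R4)** $-2\gamma\Gamma\le g_j(v)\le-\gamma\Gamma/2$.

**Proof:** See Lemmas A.1 and A.2. □

Call $M$ *regular* if (R1)–(R4) hold. Let $\mathcal E_+$ be the event that $M$ is regular and $(Kv)_j>0$, and let $\mathcal E_-$ be the event that $M$ is regular and $(Kv)_j<0$.

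**Theorem 3.3** *Each of $\mathcal E_+$ and $\mathcal E_-$ has probability $1/2-o(1)$. For all sufficiently large $n$, the following hold for every start at a $\mu_0$-center of $P(M)$ with $0<\mu_0\le(\log n)^{-4}$. The statements about Algorithms 1 and 2 assume $\gamma\le\beta<1/3$.*

*(i) On $\mathcal E_+$, Algorithm M makes one step to a nonoptimal point and has $\alpha_{\rm c}=0$ from then on. Algorithms 1 and 2 call the safeguard at every second iteration, and $\mu_{2k+2}=\bar\sigma\mu_{2k+1}$ for all $k\ge0$. In particular, they do not converge Q-superlinearly.*

*(ii) On $\mathcal E_-$, the safeguard is never called, and all three algorithms converge with Q-order exactly two.*

**Proof:** Replacing $M$ by $-M$ preserves its distribution. It also preserves admissible norms, $G$, $j$, $v$ and $g(v)$, while it reverses the sign of $Kv$. Hence it interchanges $\mathcal E_+$ and $\mathcal E_-$, and the probability statement follows from Lemma 3.2.

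Fix a regular $M$ and use the norm in (R1). Then $R=\mathcal O(\ell)$ and $\|v\|_*=\mathcal O(\ell)$. Moreover,

$$v_j=\gamma,\qquad v_i-\gamma=\Omega(\ell^{-3})\ \ (i\ne j),\qquad\gamma\ell^{-2}\le|w_j(v)|=\mathcal O(\ell^2).\tag{10}$$

Call a point of $\mathcal N_\infty^-(\gamma)$ *nearly central* if

$$\mu\le\ell^{-8},\qquad\|z/\mu-e\|_*\le4C\ell^{-7},$$

and call it *critical* if

$$\mu\le\ell^{-22},\qquad\|z/\mu-v\|_*\le\ell^{-9/2},\qquad F_j(0)=0.\tag{11}$$

The first two conditions in (11) imply $r=\mathcal O(\ell\mu)$, $\rho=\mathcal O(\ell^2\mu)$ and

$$F_i(0)=\Omega(\ell^{-3}\mu)\qquad(i\ne j).\tag{12}$$

At points of either kind, $\alpha_{\rm a}=1-o(1)$.

The starting point is nearly central by Lemma 3.1. From any nearly central point, the same lemma gives

$$\alpha_{\rm c}=1-o(1),\qquad0<\mu^+=\mathcal O(\ell\mu^3),\qquad z^+/\mu^+=v+\mathcal O(\ell^{-5}).\tag{13}$$

All three algorithms accept this step. By (12), the constraint that becomes tight is constraint $j$. Thus the new point is critical.

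At a critical point,

$$w(z)=\mu^2\big(w(v)+\mathcal O(\ell^{-5/2})\big),\qquad g(z)=\mu^3\big(g(v)+\mathcal O(\ell^{-1/2})\big).$$

Combining Lemma 2.1(ii) with (10) and (R4), we get

$$U_j=-\mu^2w_j(v)(1+o(1)),\qquad V_j=\mu^3g_j(v)(1+o(1))<0.\tag{14}$$

On $\mathcal E_+$ we have $U_j<0$. By (6), $F_j(\alpha)<0$ for every $\alpha\in(0,1]$. Algorithm M therefore stays at this point, whose gap is positive. Algorithms 1 and 2 call the safeguard. Since $\bar\sigma\ge\gamma$, Lemma 2.1(iii) shows that the new $U$ and $V$ are positive. The safeguard thus takes a full step, with

$$\mu^+=\bar\sigma\mu,\qquad z^+/\mu^+=e+\mathcal O(\ell^3\mu).$$

This point is nearly central, so (i) follows by induction.

On $\mathcal E_-$ we have $U_j>0$. Constraint $j$ permits exactly the steps with $\delta\ge\hat\delta:=|V_j|/(U_j+|V_j|)$. By (10) and (14),

$$\hat\delta=\Omega(\mu/\ell),\qquad\hat\delta=\mathcal O(\ell^3\mu).$$

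For these steps and $i\ne j$, (6) and (12) give

$$F_i(\alpha)\ge\delta\big(\Omega(\ell^{-3}\mu)-\mathcal O(\ell^3\mu^2)\big)-\mathcal O(\ell^5\mu^3)>0.$$

Hence $\alpha_{\rm c}=1-\hat\delta$, the step is accepted, and constraint $j$ remains tight. By (5),

$$\mu^+=\hat\delta\mu\,(1+\mathcal O(\ell^7\mu^2))\le\mu/2,\qquad z^+/\mu^+=z/\mu+\mathcal O(\ell^6\mu).$$

Any succession of such steps therefore changes $z/\mu$ by $\mathcal O(\ell^{-16})$ in total. In view of (13), all subsequent iterates are critical. For $k\ge1$, the ratio $\mu_{k+1}/\mu_k^2$ lies between two positive numbers independent of $k$. This proves (ii). □

**Remark 3.4** *On $\mathcal E_+$ the safeguard is effective: by (13), $\mu_{2k+2}=\mathcal O(\ell\mu_{2k}^3)$. The slow runs of the next section are ones in which it is never called.*

## 4 Tightness of the Iteration Bounds

Let $n\ge7$ and $\gamma\in(0,1)$. Define the row vectors

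$$h=(1,1,-1,-1),\qquad f=(1,-1,0,0),\qquad\mathbf 1=(1,1,1,1),$$

which are mutually orthogonal. For $t>0$ and $\theta=(\theta_1,\theta_2)$, let $M(\theta)$ be the matrix

$$\begin{pmatrix}t\,h\\ f-\theta_1t\,h\\ -f+\theta_2\mathbf 1\end{pmatrix}$$

followed by $n-7$ zero columns. Let $\vartheta\in(0,\gamma)$ be the positive root of

$$\varphi(\theta_1):=\gamma-\theta_1\big(1+(1-\gamma)\theta_1\big).$$

Put

$$\theta^*=(\vartheta,0),\qquad\omega=(1-\gamma)\vartheta,\qquad\nu(\theta_1)=1+\tfrac14(1-\gamma)(1-\theta_1).$$

We write $v(\theta)$ for the vector (9) of $M(\theta)$, and $v^*=v(\theta^*)$. In this section we use the infinity norm, and implied constants may depend on $n$, $\gamma$ and the step size interval prescribed below.

**Lemma 4.1** *For $\theta$ near $\theta^*$, the vector $v=v(\theta)$ is analytic in $\theta$, and $v_1=\gamma<v_i$ for $i\ne1$. The map*

$$E(\theta)=\big((Kv)_1,\ (Kw(v))_1\big)$$

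*vanishes at $\theta^*$ and has a nonsingular Jacobian there. At $\theta^*$, the unique smallest component of $Kv^*$ is $(Kv^*)_4=-\omega$, and*

$$D:=(Kg(v^*))_1=2t\,\nu(\vartheta)\,\omega^2.$$

**Proof:** In the coordinates of the zero columns we have $G_i=0$, $v_i=1$ and $(Kv)_i=0$. We omit these coordinates. With $T=t(1-\theta_1)$,

$$Ke=(0,0,4\theta_2;\ -Th-\theta_2\mathbf 1).$$

Hence

$$G_1=-4tT,\qquad G_N=(Th+\theta_2\mathbf 1)^2+4\theta_2(f-\theta_2\mathbf 1).$$

For $\theta_2=0$ we get $G=(-4tT,\ 4\theta_1tT,\ 0;\ T^2\mathbf 1)$. Thus $G_1$ is the unique minimum near $\theta^*$, and $\lambda=(1-\gamma)/(4tT)$. This proves the first assertion and gives

$$E_1(\theta)=t\,h\cdot(\mathbf 1+\lambda G_N)=2(1-\gamma)\theta_2.$$

For $\theta_2=0$ we also have

$$v=\big(\gamma,\ 1+(1-\gamma)\theta_1,\ 1;\ \nu(\theta_1)\mathbf 1\big),\qquad Kv=\big(0,0,0;\ -(1-\gamma)\theta_1f-t\varphi(\theta_1)h\big).$$

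It follows that $E_2(\theta_1,0)=-4t^2\nu(\theta_1)\varphi(\theta_1)$. Since $\vartheta$ is a simple root of $\varphi$, the assertions about $E$ hold.

At $\theta^*$ we have $Kv^*=(0,0,0;-\omega f)$. The first three components of $w(v^*)$ vanish, so $g_N(v^*)=\nu(\vartheta)\omega^2f^2$. Finally, $h\cdot f^2=2$. □

The two equations $E=0$ remove the leading terms of $U_1$ and $V_1$. The remaining terms have order $\mu^4$, which is also the order of the centering term $\sigma\mu$ under the cubic rule (3). The next theorem shows that a balance between these terms can persist indefinitely.

We use the center-stable manifold theorem [12, Theorem III.7] in the following form. Let $\Phi$ be a smooth local diffeomorphism with fixed point $X^*$. Then there is a $C^1$ manifold $\mathcal W$ through $X^*$ whose tangent space is the sum of the generalized eigenspaces of $\Phi'(X^*)$ for eigenvalues of modulus at most one. It satisfies $\Phi(\mathcal W\cap\mathcal U)\subset\mathcal W$ for some neighborhood $\mathcal U$ of $X^*$.

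**Theorem 4.2** *Let $n\ge7$, $\gamma\in(0,1)$ and $0<\alpha_-<\alpha_+<1$. There are $t$, $\theta$ and $\mu_0$ such that Algorithm M, started at the $\mu_0$-center of $P(M(\theta))$, behaves as follows. Every predictor step size and the first corrector step size exceed $0.9$. Every later corrector step size lies in $(\alpha_-,\alpha_+)$.*

**Proof:** Choose $q$ with $1-q\in(\alpha_-,\alpha_+)$, and put $S=(1-\gamma)\omega^3/\gamma$. Since $D$ is proportional to $t$, we can choose $t>0$ so that

$$S=D\,\frac{1+q-q^2}{1+q}.$$

With $c^*=-D/(q+q^2)$, this gives

$$\frac{2D-S}{D-c^*}=q,\qquad\frac{S-D}{q^3}=c^*.\tag{15}$$

*Step 1: rescaling the iteration.* Write $z=\mu\zeta$ with $e^T\zeta=n$, and consider $(\theta,\zeta,\mu)$ near $(\theta^*,v^*,0)$. For $\mu>0$, Lemmas 2.1(i) and 4.1 give

$$\sigma=\Big(\frac{u_4}{u_4-1}\Big)^3.$$

This formula and (7) extend $\sigma$, $\xi$ and $\chi$ analytically across $\mu=0$. By Lemma 2.1,

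$$\sigma=\mu^3\tilde\sigma,\qquad\xi=w(z)-\mu^3\tilde\xi,\qquad\chi=\mu^3\tilde\chi.$$

Here $\tilde\sigma,\tilde\xi,\tilde\chi$ are analytic in $(\theta,\zeta,\mu)$. At $\mu=0$ they equal $-(K\zeta)_4^3$, $g(\zeta)$ and $g(\zeta)$, respectively. Introduce

$$c_1=\frac{(Kz)_1}{\mu^3},\qquad c_2=\frac{(Kw(z))_1}{\mu^3}.\tag{16}$$

Then

$$\begin{aligned}U_1/\mu^4&=(1-\gamma)\tilde\sigma-(\zeta_1-\xi_1/\mu)\big(c_1-c_2+(K\tilde\xi)_1\big),\\ w_1(d)/\mu^4&=(\zeta_1-\mu^2\tilde\chi_1)\big(c_1-(K\tilde\chi)_1\big).\end{aligned}\tag{17}$$

Now regard $X=(\theta,\zeta,\mu,c_1,c_2)$ as independent variables, subject only to $e^T\zeta=n$, near

$$X^*=(\theta^*,v^*,0,c^*,0).$$

The right sides of (17) are analytic in $X$, and the second is negative near $X^*$. They therefore define an analytic function $\hat\alpha=-U_1/w_1(d)$.

Put $\delta=1-\hat\alpha$ and $\pi=\delta+\hat\alpha\sigma$. By (5), a step of size $\hat\alpha$ gives $\theta^+=\theta$ and

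$$\begin{aligned}\mu^+&=\pi\mu,&\zeta^+&=\frac{\delta\zeta+\hat\alpha\mu^2\tilde\chi}{\pi},\\ c_1^+&=\frac{\delta c_1+\hat\alpha(K\tilde\chi)_1}{\pi^3},&c_2^+&=\frac{\delta^2c_2+\mu(K\psi)_1}{\pi^3},\end{aligned}\tag{18}$$

where

$$\psi=\delta\hat\alpha\big(\zeta(K\tilde\chi)+\tilde\chi(K\zeta)\big)+\mu^2\hat\alpha^2w(\tilde\chi).$$

These formulas define an analytic map $\Phi:X\mapsto X^+$. It preserves $e^T\zeta=n$, because $e^T\chi=n\sigma\mu$. By construction it also preserves the relations (16) when $\mu>0$.

*Step 2: orbits that stay near $X^*$.* At $(\theta,\zeta,\mu)=(\theta^*,v^*,0)$, formulas (17) and (18) reduce to

$$\delta=\frac{2D-S-c_2}{D-c_1},\qquad c_1^+=\frac{S-D+c_2}{\delta^3},\qquad c_2^+=\frac{c_2}{\delta}.$$

By (15), $X^*$ is a fixed point and $\hat\alpha(X^*)=1-q$.

Since $\zeta^+=\zeta+\mathcal O(\mu^2)$, the matrix $\Phi'(X^*)$ is block triangular. Its $(\theta,\zeta,\mu)$-block has eigenvalues $1$ and $q$. The $(c_1,c_2)$-plane is invariant. The block on this plane is triangular, with eigenvalues

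$$\frac{-3c^*}{D-c^*}=\frac{3}{1+q+q^2}>1\qquad\text{and}\qquad\frac1q>1.$$

Thus $\Phi$ is a local diffeomorphism, and its center-stable manifold is locally a graph

$$(c_1,c_2)=\Psi(\theta,\zeta,\mu).$$

Shrink $\mathcal U$ so that $\hat\alpha\in(\alpha_-,\alpha_+)$ and $0<\pi\le(1+q)/2$ on it. Along an orbit in $\mathcal U$ with $\mu>0$, the parameter $\theta$ is fixed and $\mu$ decreases geometrically. The total change in $\zeta$ is at most a constant times the square of the initial $\mu$. Since $\Psi$ is continuous, every such orbit that starts on the graph sufficiently close to $X^*$ remains on the graph and in $\mathcal U$ forever.

Suppose in addition that its initial point satisfies (16) and $F_1(0)=0$. By (6),

$$F_1(\alpha)=w_1(d)\,\alpha(\alpha-\hat\alpha),$$

which is nonnegative on $[0,\hat\alpha]$ and negative on $(\hat\alpha,1]$. For $i\ne1$ and $\alpha\le\hat\alpha$,

$$F_i(\alpha)=(1-\alpha)\mu(\zeta_i-\gamma)+\mathcal O(\mu^2)>0,$$

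provided $\mathcal U$ was chosen small enough. Hence $\alpha_{\rm c}=\hat\alpha$, and constraint 1 remains tight. By induction, the orbit is a run of Algorithm M.

*Step 3: reaching such an orbit from the central path.* Take a small closed disk $\mathcal D$ about $\theta^*$ in which $\theta^*$ is the only zero of $E$. For $\theta\in\mathcal D$, let $z^1=\mu_1\zeta^1$ be the first iterate from the $\mu_0$-center. Lemma 3.1 shows that

$$(\zeta^1,\mu_1)\to(v(\theta),0)\qquad\text{uniformly on }\mathcal D\text{ as }\mu_0\to0.$$

For small $\mu_0$, the tight constraint at $z^1$ is therefore constraint 1. The first step size is the unique root in $(0,1)$ of a quadratic with $F_1(0)>0>F_1(1)$. Consequently $(\zeta^1,\mu_1)$ is continuous in $\theta$.

With $c_1,c_2$ given by (16), the first iterate lies on the graph precisely when

$$\begin{aligned}(K\zeta^1)_1-\mu_1^2\,\Psi_1(\theta,\zeta^1,\mu_1)&=0,\\ (Kw(\zeta^1))_1-\mu_1\Psi_2(\theta,\zeta^1,\mu_1)&=0.\end{aligned}\tag{19}$$

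The left side is continuous in $\theta$ and converges uniformly to $E(\theta)$ as $\mu_0\to0$. By Lemma 4.1, the Brouwer degree of $E$ on $\mathcal D$ is $\pm1$. Hence (19) has a solution in $\mathcal D$ for every sufficiently small $\mu_0$.

If $\mathcal D$ and then $\mu_0$ are small enough, Step 2 applies to this solution. The bounds on the first corrector step and on the predictor steps follow from Lemmas 3.1 and 2.1(i). □

**Corollary 4.3** *Let $n\ge7$ and $0<\gamma\le\beta<1/3$. For each of Algorithms 1 and 2 there are a nondegenerate problem with three equations and $n$ variables, and a start in $\mathcal N_\infty^-(\gamma)$, with the following property. For every $\epsilon\in(0,(x^0)^Ts^0)$, the number of iterations is at least*

$$\frac{n^2}{3\gamma^2}\log\frac{(x^0)^Ts^0}{\epsilon}\quad\text{for Algorithm 1},\qquad\frac{n}{3\gamma}\log\frac{(x^0)^Ts^0}{\epsilon}\quad\text{for Algorithm 2}.$$

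*On the same problem there is a central start for which half of this bound holds for all sufficiently small $\epsilon$.*

**Proof:** Apply Theorem 4.2 to the interval $(\tau,3\tau/2)$, with $\tau$ from (4). Every step of Algorithm M is accepted. Since $\tau\le1/6$, (5) gives

$$\mu_{k+1}\ge(1-3\tau/2)\mu_k\ge\exp(-2\tau)\,\mu_k\qquad(k\ge1).$$

From the start $z^1$, at least $(2\tau)^{-1}\log(n\mu_1/\epsilon)$ iterations are therefore needed. This gives the stated bounds. For the central start, note that $\log(n\mu_1/\epsilon)\ge\frac12\log(n\mu_0/\epsilon)$ whenever $\epsilon\le n\mu_1^2/\mu_0$. □

The contraction factors in the proofs of Theorems 3.5 and 4.5 of [10] have the form $1-\Theta(\tau)$. Corollary 4.3 thus also matches their dependence on $\gamma$. Asymptotically, the rate can be determined exactly.

**Corollary 4.4** *Let $n\ge7$ and $0<\gamma\le\beta<1/3$. For each of Algorithms 1 and 2,*

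$$\sup\ \limsup_{k\to\infty}\frac{\mu_{k+1}}{\mu_k}=1-\tau,$$

*where the supremum is over all infinite runs on nondegenerate problems with $n$ variables.*

**Proof:** For the lower bound, apply Theorem 4.2 with $\alpha_-=\tau$ and let $\alpha_+$ decrease to $\tau$.

For the upper bound, $\mu_k\to0$ by [10], so $z^k\to0$ and $\alpha_{\rm a}\to1$. An accepted step of Algorithm M then has $\mu^+/\mu\le1-\tau+o(1)$. Since $r\le n\mu$, Lemma 2.1(iii) shows that every sufficiently late safeguard step is a full step. Its ratio is $\bar\sigma<1/2<1-\tau$. □

## 5 Final Remarks

We have shown that the longest-step version of Mehrotra's algorithm stalls on asymptotically half of the problems in a Gaussian model, when started on the central path at $\mu\le(\log n)^{-4}$. The safeguard of [10] removes this failure. Its acceptance threshold, however, is exactly what determines the worst asymptotic rate on nondegenerate problems. The two iteration bounds therefore cannot be improved by a finer analysis. Nor can they be improved by changing only the safeguard step or the branch $\alpha_{\rm a}<0.1$, since the runs of Corollary 4.3 use neither.

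All our results concern a common primal-dual step to the boundary of the neighborhood. They make no claim about implementations that take a fixed fraction of the step, or about the modified centering rule in Section 5 of [10]. The worst-case problems have real parameters obtained from (19), and we do not claim that their behavior is typical.

The use of a sign symmetry in Theorem 3.3 is in the spirit of the sign-invariant analysis of the simplex method [1]. It would be interesting to know whether the probability $1/2$ persists for central starts with larger $\mu_0$, and what replaces it when $A$, $b$ and $c$ themselves are Gaussian.

## A Appendix

Here $M$ is the Gaussian matrix of Section 3 and $\ell=\sqrt{\log n}$. "With high probability" means with probability $1-o(1)$, and $\mathcal O_P$ denotes boundedness in probability. We use the standard fact that $\|K\|=\|M\|\le2$ with high probability [7].

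The first lemma combines a leave-one-out argument with an indexing by trees that is familiar from the analysis of message passing algorithms [2].

**Lemma A.1** *With high probability there is an admissible norm with constant $L=12(\ell+1)$.*

**Proof:** A *monomial* is a formal expression built from $e$ by componentwise products and multiplication by $K$. The product is commutative and associative, with unit $e$. The degree $|T|$ of a monomial $T$ is the number of occurrences of $K$. Monomials of degree $k$ correspond to rooted trees with $k$ edges, so there are at most $4^k$ of them. Put $k_0=\lceil\log n\rceil$ and $L_0=6(\ell+1)$.

Let $K_i$ be row $i$ of $K$. Let $K^{(i)}$ be $K$ with row and column $i$ set to zero, and let $T^{(i)}$ be the value of $T$ at $K^{(i)}$. Given $K^{(i)}$, the scalar $K_iT^{(i)}$ is centered normal with variance at most $\|T^{(i)}\|_\infty^2$. By a union bound, except with probability at most $2n\,4^{k_0+1}n^{-9/2}=o(1)$,

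$$|K_iT^{(i)}|\le3\ell\,\|T^{(i)}\|_\infty\qquad\text{for all }i\text{ and all }|T|\le k_0.$$

Assume this and $\|K\|\le2$, and define

$$Q(T)=\|T\|_\infty+\max_i\|T-T^{(i)}\|.$$

Then $Q(e)=1$ and $\|T^{(i)}\|_\infty\le Q(T)$. Expanding the difference of two products gives $Q(T_1T_2)\le Q(T_1)Q(T_2)$. With $e_i$ the $i$th unit vector, we also have

$$\begin{aligned}(KT)_i&=K_iT^{(i)}+K_i(T-T^{(i)}),\\ KT-K^{(i)}T^{(i)}&=K(T-T^{(i)})+(K_iT^{(i)})\,e_i-T_i^{(i)}K_i^T.\end{aligned}$$

Hence $Q(KT)\le L_0Q(T)$ for $|T|\le k_0$. By induction,

$$\|T\|_\infty\le L_0^{|T|}\qquad(|T|\le k_0).\tag{20}$$

We claim that every monomial of degree $k$ satisfies

$$\|T\|\le\sqrt n\,L_0^k\,2^{\max(k-k_0,0)},\qquad\|T\|_\infty\le(2L_0)^k.\tag{21}$$

For $k\le k_0$ this follows from (20). For $k>k_0$, the first inequality implies the second, because $2^{k_0}\ge\sqrt n$. We prove the first by induction on $k$.

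If $T=KT'$, use $\|K\|\le2$. Otherwise $T=T_1T_2$ with degrees $k_1\ge k_2\ge1$, and $\|T\|\le\|T_1\|\,\|T_2\|_\infty$. If $k_2\le k_0$, apply (20) to $T_2$. If $k_2>k_0$, apply (21) to both factors, and the exponent of 2 is $(k_1-k_0)+k_2=k-k_0$. This proves the claim.

The components of $Ke$ are almost surely distinct, so its componentwise powers span $R^n$. With $L=2L_0$, define

$$\|f\|_*=\inf\Big\{\sum_T|\beta_T|L^{|T|}:\ f=\sum_T\beta_TT\Big\},$$

where the sums are finite. By (21), $\|f\|_\infty\le\|f\|_*$, so this is a norm and $\|e\|_*=1$. The other two properties follow by multiplying two representations and by applying $K$ to a representation. □

The second lemma uses the Gaussian conditioning technique of Bolthausen [4] and Bayati and Montanari [3].

**Lemma A.2** *Conditions (R2)–(R4) hold with high probability for a suitable constant $C$.*

**Proof:** Every vector has two *block parts*, supported on $B$ and on $N$. Suppose that $Kf_1,\dots,Kf_k$ have been revealed, each $f_i$ being determined by the earlier products. Let $\Pi$ be the orthogonal projector onto the span of the block parts of $f_1,\dots,f_k$, and let $\Pi^\perp=I-\Pi$.

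The matrices $K\Pi$ and $\Pi K$ are then known. Since orthogonal components of a standard Gaussian matrix are independent, $\Pi^\perp K\Pi^\perp$ has the conditional law of $\Pi^\perp\tilde K\Pi^\perp$, where $\tilde K$ is an independent copy of $K$. For a known vector $f$ we may therefore write

$$Kf=K\Pi f+\Pi K\Pi^\perp f+\Pi^\perp\tilde K\Pi^\perp f.\tag{22}$$

The first two terms are known. We will use the following consequence of $\|K\|\le2$.

$(*)$ *Suppose that the Gram matrix of the block parts of $f_1,\dots,f_k$, divided by $n$, has an inverse of norm $\mathcal O_P(1)$. Then the first two terms of (22) are linear combinations of the block parts of the $f_i$ and $Kf_i$, with coefficients $\mathcal O_P(\|f\|/\sqrt n)$.*

*Step 1: condition (R2).* Put $a=Ke$ and $a'=Ka$, so that $G=a^2+a'$. Within each block, the entries of $a$ are independent centered normals with a common variance in $[\kappa,1]$. Their block means are $\mathcal O_P(n^{-1/2})$, and $\|a\|_\infty=\mathcal O_P(\ell)$.

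Apply (22) with $f_1=e$ and $f=a$. The first term has infinity norm $\mathcal O_P(\ell/\sqrt n)$. The second is constant on each block, with entries $\mathcal O_P(1)$. Denote their sum by $\bar a$.

Let $\hat a=\Pi^\perp a$. Each block of $\tilde K\hat a$ has independent normal entries, with standard deviation $\|\hat a_N\|/\sqrt n$ on $B$ and $\|\hat a_B\|/\sqrt n$ on $N$. With high probability these lie in $[\kappa/2,1]$. The two blocks become independent if the single component of the $N$-block along $\hat a_N$ is resampled. This resampling, and the subtraction of block means by $\Pi^\perp$, change the entries by $\mathcal O_P(\ell/\sqrt n)$. Thus, uniformly in $i$,

$$G_i=Y_i+\mathcal O_P(\ell/\sqrt n),\qquad Y_i=a_i^2+\bar a_i+\varsigma_iZ_i.\tag{23}$$

Here $\bar a$ and the standard deviations $\varsigma_i$ are determined by $a$, and $Z$ is a standard normal vector independent of $a$.

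With high probability $\|Z\|_\infty\le2\ell$, so $\|a'\|_\infty\le3\ell$. With high probability a fixed positive fraction of the indices have $|a_i|\le1$, and one of them has $Z_i\le-\ell$. If $j$ minimizes $G$, we conclude that with high probability

$$\kappa\ell/4\le\Gamma\le3\ell,\qquad a_j^2\le|a_j'|\le3\ell.\tag{24}$$

The standard normal density at $y$ is at most $1+|y|$ times the distribution function at $y$. Condition on $a$ and on all $Y_k$ with $k\ne i$, and let $Y'=\min_{k\ne i}Y_k$. Then

$$\Pr\big(Y'-2\ell^{-2}\le Y_i\le Y',\ |Z_i|\le2\ell\big)\le\mathcal O(1/\ell)\,\Pr(Y_i\le Y').$$

Average over the other $Y_k$ and sum over $i$. The probabilities on the right sum to one. Hence the two smallest $Y_i$ differ by more than $2\ell^{-2}$ with high probability. Together with (23) and (24), this proves (R2).

We record two further consequences of (23). First, the 4-norms of $a$, $a'$ and $G$ are $\mathcal O_P(n^{1/4})$. Second, in each block the distance of $G$ from the span of $e$ and $a$ is $\Omega(\sqrt n)$ with high probability. Indeed, $Z$ has distance $\Omega(\sqrt n)$ from the span of $e$, $a$ and $a^2+\bar a$, which is independent of $Z$. It follows that $(*)$ applies to both lists $(e,a)$ and $(e,a,G)$.

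*Step 2: condition (R3).* Condition on $a$ and $a'$, which determine $G$, $j$ and $\lambda$. Apply (22) to $f=G$ with the list $(e,a)$. Coordinate $j$ of the last term is normal with variance

$$(1-\Pi_{jj})\,\|(\Pi^\perp G)_J\|^2/n,$$

where $J$ is the block not containing $j$. By (24), $\Pi_{jj}=\mathcal O_P(\ell/n)$. The variance is therefore $\mathcal O_P(1)$, and with high probability it is bounded below by a positive constant.

Consequently $(Kv)_j=a_j+\lambda(KG)_j$ is conditionally normal with standard deviation $\Omega(1/\ell)$. It lies in $[-\ell^{-2},\ell^{-2}]$ with conditional probability $\mathcal O(1/\ell)$. This proves (R3).

The same decomposition gives

$$(KG)_j=\mathcal O_P(\ell),\qquad\|KG\|_4=\mathcal O_P(n^{1/4}).\tag{25}$$

The first estimate follows from $(*)$ and (24). For the second, $(*)$ handles the first two terms of (22). The vector $\tilde K\Pi^\perp G$ has conditionally normal entries of variance $\mathcal O_P(1)$. Its image under $\Pi$ is a combination of the block parts of $e$ and $a$ with coefficients $\mathcal O_P(1)$.

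*Step 3: condition (R4).* Condition also on $KG$, and put

$$f=w(v)-a=\lambda(Ga+KG)+\lambda^2G\,(KG).$$

The 4-norm estimates give $\|f\|=\mathcal O_P(\sqrt n/\ell)$. Apply (22) with the list $(e,a,G)$. By (24) and (25), coordinate $j$ of each of $e$, $a$, $a'$, $G$ and $KG$ is $\mathcal O_P(\ell)$. By $(*)$, the first two terms of (22) therefore contribute $\mathcal O_P(1)$ to $(Kf)_j$. The last term contributes a centered normal variable of variance at most $\|f\|^2/n$. Hence $(Kf)_j=\mathcal O_P(1)$.

By (25) we also have $(Kv)_j=a_j+\mathcal O_P(1)$. Since $v_j=\gamma$ and $a_j=\mathcal O_P(\sqrt\ell)$,

$$g_j(v)=\gamma\big((Kv)_j^2+a_j'+(Kf)_j\big)=\gamma\big(G_j+\mathcal O_P(\sqrt\ell)\big).$$

As $G_j=-\Gamma$ and $\Gamma\ge\kappa\ell/4$ with high probability, (R4) follows. □
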